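# A SHORT PROOF OF STRONG CONVERGENCE FOR A DOUBLE INERTIAL ALGORITHM FOR FIXED POINT AND EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

Wang, Yao and Yin proved strong convergence of a double inertial subgradient extragradient algorithm for a pseudomonotone Lipschitz-type equilibrium problem and countably many multivalued demicontractive mappings with a common solution. We give a short, self-contained proof under their semicontinuity, demiclosedness, endpoint and parameter hypotheses. We show that, given any ball around the prospective limit, every sufficiently late step either contracts the distance to that point or ends in the ball. This follows from one inequality between unsquared distances. It replaces the preliminary boundedness proof, the recursion for the squared error, the two-case analysis and the auxiliary lemmas on real sequences.

**Keywords:** equilibrium problem, common fixed point, pseudomonotone bifunction, demicontractive mapping, viscosity method.

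**MSC2020:** 47H05, 47J20, 47J25, 65K15, 90C25.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given a bifunction $f:H\times H\to\mathbb R$ and multivalued mappings $T_1,T_2,\dots$ on $H$, we look for $q\in C$ such that

$$f(q,y)\ge 0\quad\forall y\in C,\qquad q\in T_iq\quad\forall i\ge1. \tag{1}$$

The first condition defines the equilibrium set $EP(f,C)$, see [4], and the second defines the fixed point sets $F(T_i)$. We write $\Omega=EP(f,C)\cap\bigcap_{i\ge1}F(T_i)$.

For pseudomonotone $f$, Tran et al. [15] studied an extragradient method with two proximal subproblems over $C$ in each iteration. Hieu [7] solved the second subproblem over a half-space, as Censor et al. [5] had done for variational inequalities. Yang and Liu [18] used adaptive step sizes, and Jolaoso and Aphane [8] treated (1) with an inertial term and Moudafi's viscosity step [11]. Wang, Yao and Yin [16] added a second inertial term and let the step sizes increase. Their iteration ends with

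$$t_{n+1}=\delta_n\phi(z_n)+(1-\delta_n)x_n,$$

where $\phi$ is a $\tau$-contraction, and their main theorem says that $\{t_n\}$ converges strongly to a point of $\Omega$.

The proof in [16] first bounds the iterates. It then derives a recursion for $\|t_n-p\|^2$, where $p$ is the prospective limit, and estimates the inertial cross terms in it. Finally it treats two cases, using lemmas of Xu [17] and Maingé [9]. For related algorithms, the lemmas of Saejung and Yotkaew [12] and of He and Yang [6] absorb the case analysis; see also [2, Lemma 3.1]. Aoyama and Kohsaka [1] give a general viscosity theorem for sequences of quasinonexpansive mappings. The most economical argument of this kind that we know is that of Sulaver [14, Lemmas 2.1 and 2.2], for a resolvent method without inertia. It too passes through boundedness, a squared recursion and a scalar lemma before it examines weak cluster points.

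In this paper we dispense with these three stages. Under the hypotheses of [16], listed in Assumption 3.1, we prove directly that for $p=P_\Omega\phi(p)$ and every $r>0$,

$$\|t_{n+1}-p\|\le\max\Big\{r,\ \Big(1-\frac{1-\tau}{2}\,\delta_n\Big)\|t_n-p\|\Big\}\quad\text{for all large } n. \tag{2}$$

Strong convergence is then immediate. At the indices where (2) fails, one inner product gives inequality (12) below. That inequality bounds the iterates at those indices, forces the residuals to vanish there, and yields a contradiction.

Examining only the indices of insufficient decrease is Maingé's idea [9]. The alternative "make progress or stay near the solution" is familiar from subgradient methods with divergent-series step sizes [13]. Dividing the decrease by $\delta_n$ also occurs in [14, Lemma 2.2]. Lemmas 2.1, 2.2 and 3.2 consist of standard computations (compare [7, 8, 16, 18]), and Lemma 3.2 is formulated in the spirit of the conditions in [1]. We prove all of them. Our contribution is the short passage from these facts to convergence.

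## 2. Preliminaries

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. The normal cone of $C$ at $v\in C$ is $N_C(v)=\{a:\langle a,y-v\rangle\le0\ \forall y\in C\}$. The subdifferential of $f(u,\cdot)$ at $v$ is

$$\partial_2f(u,v)=\{g: \langle g,y-v\rangle\le f(u,y)-f(u,v)\ \ \forall y\in H\}.$$

Let $CB(H)$ be the nonempty closed bounded subsets of $H$, with the Hausdorff metric $\mathcal H$. For $\kappa\in[0,1)$, a mapping $T:H\to CB(H)$ is *$\kappa$-demicontractive* if $F(T)\ne\emptyset$ and

$$\mathcal H(Tw,Tq)^2\le\|w-q\|^2+\kappa\, d(w,Tw)^2\qquad\forall w\in H,\ q\in F(T).$$

We call $I-T$ *demiclosed at zero* if $w_n\rightharpoonup q$, $y_n\in Tw_n$ and $y_n-w_n\to0$ together imply $q\in F(T)$.

**Lemma 2.1.** *Let $\psi:H\to\mathbb R$ and $D\subset H$ be convex. If $w$ minimizes $\psi+\frac12\|\cdot-u\|^2$ over $D$, then $\langle u-w,y-w\rangle\le\psi(y)-\psi(w)$ for all $y\in D$.*

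*Proof.* Compare $w$ with $w+s(y-w)$ for $s\in(0,1)$. By convexity,

$$0\le s[\psi(y)-\psi(w)]-s\langle u-w,y-w\rangle+\tfrac{s^2}{2}\|y-w\|^2.$$

Divide by $s$ and let $s\downarrow0$. □

For $\psi=0$ this is the usual inequality for the metric projection $w=P_Du$.

**Lemma 2.2.** *Let $T$ be $\kappa$-demicontractive, with $Tq=\{q\}$ for all $q\in F(T)$. Then $q\in F(T)$ if and only if*

$$2\langle y-w,w-q\rangle\le(\kappa-1)\|y-w\|^2\qquad\forall w\in H,\ y\in Tw. \tag{3}$$

*In particular, $F(T)$ is closed and convex.*

*Proof.* If $q\in F(T)$, then $\|y-q\|^2\le\mathcal H(Tw,Tq)^2\le\|w-q\|^2+\kappa\|y-w\|^2$, which expands to (3). Conversely, (3) with $w=q$ gives $Tq=\{q\}$. Each inequality in (3) is affine and continuous in $q$. □

## 3. Main results

We first record the hypotheses and the algorithm of [16].

**Assumption 3.1.** The set $\Omega$ is nonempty, and $\phi:H\to H$ is a contraction with constant $\tau\in[0,1)$. Each $T_i:H\to CB(H)$ is $\kappa_i$-demicontractive, $I-T_i$ is demiclosed at zero, and the endpoint condition $T_iq=\{q\}$ holds for $q\in F(T_i)$. The bifunction satisfies:

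- (A1) $f(x,\cdot)$ is convex, subdifferentiable and lower semicontinuous on $H$ for each $x\in H$;
- (A2) for $x,y\in C$, $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$;
- (A3) there are $c_1,c_2>0$ with $f(u,w)-f(u,v)-f(v,w)\le c_1\|u-v\|^2+c_2\|v-w\|^2$ for all $u,v,w\in H$;
- (A4) $f(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$ for each $y\in C$.

With $\kappa=\sup_i\kappa_i$, the parameters satisfy:

- (B1) $\delta_n\in(0,1)$, $\delta_n\to0$ and $\sum_n\delta_n=\infty$;
- (B2) $\epsilon_n,\nu_n\ge0$, $\epsilon_n/\delta_n\to0$ and $\nu_n/\delta_n\to0$;
- (B3) $\gamma_{n,i}\in(0,1)$ and $\sum_{i=0}^n\gamma_{n,i}=1$;
- (B4) $\liminf_{n}(\gamma_{n,0}-\kappa)\gamma_{n,i}>0$ for each $i\ge1$.

**Algorithm 3.1.** Fix $\lambda_1>0$, $\mu,\eta\in(0,1)$, $\theta,\sigma\in[0,1)$, $\xi\in(0,1]$, a summable sequence $\rho_n\ge0$, and $t_0,t_1\in C$. For $n=1,2,\dots$ perform the following steps.

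**Step 1.** Select $\alpha_n\in[0,\theta]$ and $\beta_n\in[0,\sigma]$ with $\alpha_n\|t_n-t_{n-1}\|\le\epsilon_n$ and $\beta_n\|t_n-t_{n-1}\|\le\nu_n$. Set

$$s_n=t_n+\alpha_n(t_n-t_{n-1}),\qquad u_n=t_n+\beta_n(t_n-t_{n-1}).$$

**Step 2.** Set $v_n=\arg\min_{y\in C}\{\lambda_nf(u_n,y)+\frac12\|y-u_n\|^2\}$.

**Step 3.** Select $g_n\in\partial_2f(u_n,v_n)$ with $u_n-\lambda_ng_n-v_n\in N_C(v_n)$. Set

$$D_n=\{x\in H:\langle u_n-\lambda_ng_n-v_n,\,x-v_n\rangle\le0\},$$

$$w_n=\arg\min_{y\in D_n}\{\xi\lambda_nf(v_n,y)+\tfrac12\|y-u_n\|^2\}.$$

**Step 4.** Select $y_{n,i}\in T_iw_n$ for $1\le i\le n$. Set

$$x_n=\gamma_{n,0}w_n+\sum_{i=1}^n\gamma_{n,i}y_{n,i},\qquad z_n=(1-\eta)s_n+\eta x_n,\qquad t_{n+1}=\delta_n\phi(z_n)+(1-\delta_n)x_n.$$

With $A_n=\|u_n-v_n\|^2+\|w_n-v_n\|^2$ and $\Delta_n=f(u_n,w_n)-f(u_n,v_n)-f(v_n,w_n)$, set

$$\lambda_{n+1}=\begin{cases}\min\{\mu A_n/(2\Delta_n),\ \lambda_n+\rho_n\},&\Delta_n>0,\\ \lambda_n+\rho_n,&\Delta_n\le0.\end{cases}$$

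The minimizers and the vector $g_n$ exist by (A1), strong convexity and the subdifferential sum rule, see [3].

**Remark 3.1.** We have corrected some misprints in [16].

- Condition (A3) is the usual Lipschitz-type condition, and is the one used in the proofs of [16]. The definition printed there has $f(v,u)$ in place of $f(v,w)$.
- The theorem there mentions a condition (B5) that is never stated. None is needed.
- The limit is printed there as $p=P_\Omega(p)$. We prove the more precise statement $p=P_\Omega\phi(p)$.
- When $u_n=v_n$, [16] skips Step 3, with $w_n=u_n$ intended. Step 3 returns this same point, because then $f(v_n,y)\ge\langle g_n,y-v_n\rangle\ge0=f(v_n,v_n)$ for $y\in D_n$.

**Lemma 3.1.** *Under Assumption 3.1, there is a unique $p$ with $p=P_\Omega\phi(p)$, and*

$$\langle\phi(p)-p,\,q-p\rangle\le0\qquad\forall q\in\Omega. \tag{4}$$

*Proof.* We use Minty's argument [10] to show that

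$$EP(f,C)=\{q\in C:f(y,q)\le0\ \ \forall y\in C\}.$$

The inclusion $\subset$ follows from (A2). For $q$ in the right-hand set, $y\in C$ and $s\in(0,1)$, the point $y_s=(1-s)q+sy$ satisfies

$$0=f(y_s,y_s)\le(1-s)f(y_s,q)+sf(y_s,y)\le sf(y_s,y).$$

Thus $f(y_s,y)\ge0$, and (A4) gives $f(q,y)\ge0$ as $s\downarrow0$.

By this description, (A1) and Lemma 2.2, $\Omega$ is closed and convex. Hence $P_\Omega\phi$ is a contraction and has a unique fixed point $p$. Lemma 2.1 with $\psi=0$ gives (4). □

From now on, $p$ denotes this point.

**Lemma 3.2.** *Under Assumption 3.1, the sequences of Algorithm 3.1 have the following properties.*

(i) *$\|x_n-p\|\le\|u_n-p\|$ for all large $n$.*

(ii) *If $x_n\rightharpoonup q$ and $\|u_n-p\|-\|x_n-p\|\to0$ along some subsequence, then $q\in\Omega$.*

*Proof.* By (A3), $\Delta_n\le cA_n$ with $c=\max\{c_1,c_2\}$. Hence $\lambda_{n+1}\ge\min\{\mu/(2c),\lambda_n\}$, and so $\inf_n\lambda_n>0$. Since $\lambda_n+\sum_{k\ge n}\rho_k$ is nonincreasing, $\{\lambda_n\}$ has a positive limit. Therefore

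$$\ell_n:=\xi(1-\mu\lambda_n/\lambda_{n+1})\to\xi(1-\mu)>0.$$

Let $y\in C$, and note that $C\subset D_n$ by the choice of $g_n$. Lemma 2.1 gives the first line below, and $w_n\in D_n$ with $g_n\in\partial_2f(u_n,v_n)$ gives the second:

$$\begin{aligned}\langle u_n-w_n,y-w_n\rangle&\le\xi\lambda_n[f(v_n,y)-f(v_n,w_n)],\\ \langle u_n-v_n,w_n-v_n\rangle&\le\lambda_n\langle g_n,w_n-v_n\rangle\le\lambda_n[f(u_n,w_n)-f(u_n,v_n)].\end{aligned}$$

Add these with weights $2$ and $2\xi$, and use $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$:

$$\|w_n-y\|^2-\|u_n-y\|^2+(1-\xi)\|u_n-w_n\|^2+\xi A_n\le2\xi\lambda_n[f(v_n,y)+\Delta_n].$$

Since $\xi\le1$ and $2\lambda_{n+1}\Delta_n\le\mu A_n$, we obtain

$$\|w_n-y\|^2-\|u_n-y\|^2+\ell_nA_n\le2\xi\lambda_nf(v_n,y)\qquad\forall y\in C. \tag{5}$$

Next put $B_n=\sum_{i=1}^n\gamma_{n,i}\|y_{n,i}-w_n\|^2$. As $x_n-w_n=\sum_{i=1}^n\gamma_{n,i}(y_{n,i}-w_n)$, the Cauchy–Schwarz inequality and (3) give

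$$\|x_n-w_n\|^2\le(1-\gamma_{n,0})B_n,\qquad2\langle x_n-w_n,w_n-p\rangle\le(\kappa-1)B_n. \tag{6}$$

The two left sides sum to $\|x_n-p\|^2-\|w_n-p\|^2$. Add both inequalities to (5) with $y=p$. Since $f(v_n,p)\le0$ by (A2),

$$\ell_nA_n+(\gamma_{n,0}-\kappa)B_n\le\|u_n-p\|^2-\|x_n-p\|^2. \tag{7}$$

Both factors in (B4) are less than $1$, and $\gamma_{n,i}>0$, so each factor has a positive lower limit. Thus (7) proves (i).

For (ii), take all limits along the given subsequence. There $\{x_n\}$ and $\{u_n\}$ are bounded, so the right side of (7) tends to $0$. Hence $A_n\to0$ and $B_n\to0$. By (6) and the definition of $A_n$, both $w_n\rightharpoonup q$ and $v_n\rightharpoonup q$. In particular $q\in C$, since $C$ is weakly closed.

For fixed $i$ and $n\ge i$, we have $\|y_{n,i}-w_n\|^2\le B_n/\gamma_{n,i}\to0$, so $q\in F(T_i)$ by demiclosedness. For fixed $y\in C$, the left side of (5) tends to $0$, because $u_n-w_n\to0$. As $\inf_n\lambda_n>0$, (A4) gives $f(q,y)\ge\limsup f(v_n,y)\ge0$. Thus $q\in\Omega$. □

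**Theorem 3.1.** *Under Assumption 3.1, every sequence $\{t_n\}$ produced by Algorithm 3.1 converges strongly to the unique point $p\in\Omega$ satisfying $p=P_\Omega\phi(p)$.*

*Proof.* Write $a_n=\|t_n-p\|$, $b_n=\|u_n-p\|$, $h=\phi(p)-p$ and $\omega=(1-\tau)/2$. Fix $r>0$. It suffices to show that

$$a_{n+1}\le\max\{r,(1-\omega\delta_n)a_n\} \tag{8}$$

for all $n$ from some index $m$ on. Indeed, induction then gives $a_n\le\max\{r,\,a_m\prod_{k=m}^{n-1}(1-\omega\delta_k)\}$ for $n\ge m$. The product tends to $0$ by (B1), and $r$ is arbitrary.

Suppose that (8) fails on an infinite set $J$. Below, $n$ ranges over $J$ and is large enough for Lemma 3.2(i) to apply. Step 1 gives $\|u_n-t_n\|\le\nu_n$ and $\|s_n-t_n\|\le\epsilon_n$, and $z_n$ is a convex combination of $s_n$ and $x_n$. Hence

$$b_n\le a_n+\nu_n,\qquad\|x_n-p\|\le b_n,\qquad\|z_n-p\|\le b_n+\epsilon_n+\nu_n. \tag{9}$$

Take the inner product of

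$$t_{n+1}-p=\delta_nh+\delta_n(\phi(z_n)-\phi(p))+(1-\delta_n)(x_n-p) \tag{10}$$

with the unit vector $e_n=(t_{n+1}-p)/a_{n+1}$. By (9) and the failure of (8),

$$(1-\omega\delta_n)b_n-\nu_n\le a_{n+1}\le\delta_n\langle h,e_n\rangle+\tau\delta_n(b_n+\epsilon_n+\nu_n)+(1-\delta_n)\|x_n-p\|. \tag{11}$$

Since $1-\omega\delta_n-\tau\delta_n=\omega\delta_n+(1-\delta_n)$, division by $\delta_n$ yields

$$\omega b_n+\frac{1-\delta_n}{\delta_n}\big(b_n-\|x_n-p\|\big)\le\langle h,e_n\rangle+o(1). \tag{12}$$

Here $o(1)$ stands for $\nu_n/\delta_n+\tau(\epsilon_n+\nu_n)$, which does not involve the iterates.

Both terms on the left of (12) are nonnegative, and the right side is at most $\|h\|+o(1)$. So $\{b_n\}$ is bounded on $J$, and $b_n-\|x_n-p\|\to0$ because $\delta_n\to0$. By (9), $\{x_n\}$ and $\{z_n\}$ are bounded on $J$, whence

$$t_{n+1}-x_n=\delta_n(\phi(z_n)-x_n)\to0.$$

Passing to an infinite subset of $J$, we may assume that $x_n\rightharpoonup q$. Then $q\in\Omega$ by Lemma 3.2(ii), and (4) gives

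$$\langle h,t_{n+1}-p\rangle\to\langle h,q-p\rangle\le0.$$

As $a_{n+1}>r$, it follows that $\limsup\langle h,e_n\rangle\le0$. Now (12) forces $b_n\to0$, and so

$$r<a_{n+1}\le\|t_{n+1}-x_n\|+b_n\to0,$$

a contradiction. □

**Remark 3.2.** The error term in (12) shows that the condition $\epsilon_n/\delta_n\to0$ in (B2) can be weakened to $\epsilon_n\to0$. The bounds $\alpha_n\le\theta$ and $\beta_n\le\sigma$ were not used.

## 4. Conclusion

We have reproved the strong convergence theorem of [16] under its original hypotheses. The bifunction and the mappings enter only through Lemmas 3.1 and 3.2, and the inertial terms only through the triangle inequalities (9). Inequality (12) then does the work usually divided among a boundedness proof, a recursion for the squared error and a lemma on real sequences.

## REFERENCES

[1] *K. Aoyama and F. Kohsaka*, Viscosity approximation process for a sequence of quasinonexpansive mappings, Fixed Point Theory Appl., **2014**(2014), Article 17.

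[2] *P. Barros, R. Behling, V. Guigues and L.-R. Santos*, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451, 2026.

[3] *H. H. Bauschke and P. L. Combettes*, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, Cham, 2017.

[4] *E. Blum and W. Oettli*, From optimization and variational inequalities to equilibrium problems, Math. Student, **63**(1994), 123-145.

[5] *Y. Censor, A. Gibali and S. Reich*, The subgradient extragradient method for solving variational inequalities in Hilbert space, J. Optim. Theory Appl., **148**(2011), 318-335.

[6] *S. He and C. Yang*, Solving the variational inequality problem defined on intersection of finite level sets, Abstr. Appl. Anal., **2013**(2013), Article 942315.

[7] *D. V. Hieu*, Halpern subgradient extragradient method extended to equilibrium problems, Rev. Real Acad. Cienc. Exactas Fis. Nat. Ser. A-Mat., **111**(2017), 823-840.

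[8] *L. O. Jolaoso and M. Aphane*, A self-adaptive inertial subgradient extragradient method for pseudomonotone equilibrium and common fixed point problems, Fixed Point Theory Appl., **2020**(2020), Article 9.

[9] *P. E. Maingé*, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, Set-Valued Anal., **16**(2008), 899-912.

[10] *G. J. Minty*, Monotone (nonlinear) operators in Hilbert space, Duke Math. J., **29**(1962), 341-346.

[11] *A. Moudafi*, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl., **241**(2000), 46-55.

[12] *S. Saejung and P. Yotkaew*, Approximation of zeros of inverse strongly monotone operators in Banach spaces, Nonlinear Anal., **75**(2012), 742-750.

[13] *N. Z. Shor*, Minimization Methods for Non-Differentiable Functions, Springer, Berlin, 1985.

[14] *E. Sulaver*, Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations, arXiv:2612.09454, 2026.

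[15] *D. Q. Tran, M. L. Dung and V. H. Nguyen*, Extragradient algorithms extended to equilibrium problems, Optimization, **57**(2008), 749-776.

[16] *M. Wang, Z. Yao and T.-C. Yin*, Modified iterative algorithms with acceleration terms for fixed point and equilibrium problems.

[17] *H. K. Xu*, Iterative algorithms for nonlinear operators, J. London Math. Soc., **66**(2002), 240-256.

[18] *J. Yang and H. Liu*, The subgradient extragradient method extended to pseudomonotone equilibrium problems and fixed point problems in Hilbert space, Optim. Lett., **14**(2020), 1803-1816.
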